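# Finite-Sample Minimax Analysis of Prediction-Powered Linear Regression with K Strata

Claude

*Autonomous unpublished manuscript*

## 1 Preliminaries

Let $(X,Y)\in\mathbb R^d\times\mathbb R$, let $f:\mathbb R^d\to\mathbb R$ be a black-box predictor, and put

$$\Sigma=\mathbb E[XX^\top],\qquad \theta^*=\Sigma^{-1}\mathbb E[XY],$$

$$\varepsilon=Y-X^\top\theta^*,\qquad r=f(X)-X^\top\theta^*,\qquad \xi=Y-f(X).$$

The linear model need not be correct. We determine how the best high-probability error for $\theta^*$ depends on the number of strata used to collect the data.

**Stratified plans.** A *plan* is a partition of $\mathbb R^d$ into at most $K$ strata $S_k$, together with sample sizes satisfying $\sum n_k\le n$ and $\sum N_k\le N$. It is fixed before sampling. Stratum $k$ supplies $n_k$ labeled and $N_k$ unlabeled independent draws, and $f$ is observed at the sampled points. The weights $w_k=\mathbb P(X\in S_k)$ are known, and strata of weight zero are dropped. The labeled *intensity* $\pi$ equals $n_k/w_k$ on $S_k$, so $\mathbb E\pi\le n$.

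Throughout, $\delta\le1/16$, $v$ is a unit vector, and

$$t=\log(1/\delta),\qquad m=n/t,\qquad L_0(m)=m,\qquad L_k(m)=\max\{1,\log L_{k-1}(m)\}.$$

We write $\log^*m$ for the least $k\ge1$ with $L_k(m)=1$.

**Assumptions.** Fix $K_X\ge2$ and $0<\kappa_0\le1$.

(B1) $X$ is centered, $\|X\|_{\psi_2}\le K_X$, and $\lambda_{\min}(\Sigma)\ge\kappa_0$.

(B2) $\mathbb E\xi^2\le\sigma^2$.

(B3) $\mathbb Er^2\le\tau^2$.

Let $\mathcal M_K$ be the infimum of all $R$ for which some plan and estimator give $\mathbb P(\|\hat\theta-\theta^*\|^2>R)\le\delta$ whenever (B1)–(B3) hold.

**The benchmark.** For one stratum and tuning parameter $\lambda=1$, display (27) of [1] asserts that the prediction-powered (PPI) estimator satisfies

$$\|\hat\theta-\theta^*\|^2\lesssim\Big(\frac{\sigma^2}n+\frac{\tau^2}N\Big)(d+t)\tag{1}$$

with probability $1-\delta$. That paper assumes $\mathbb E[\varepsilon\mid X]=0$, although its argument uses only $\mathbb E[X\varepsilon]=0$. Under the stronger condition, $\mathbb E\xi^2=\mathbb E\varepsilon^2+\mathbb Er^2$, so $f$ cannot outperform the linear fit. We treat that case in Section 3.3. Without the condition, the correct rate is as follows.

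**Theorem 1.** Suppose $N\ge n\ge C(d+t)$ and $0<\sigma\le\tau\le m\sigma$. For every $K\ge1$,

$$\mathcal M_K\asymp\Big(\frac{\sigma^2}n+\frac{\tau^2}N\Big)\Big[d+t\min\{d,\log m\}+t\,L_K(m)\Big].\tag{2}$$

All constants depend only on $K_X$ and $\kappa_0$. The lower bound already holds when $X$ is known to be $N(0,I_d)$.

Without stratification, the bracket is of order $d+t\log m$, so no estimator achieves (1) in general. In bounded dimension, a second stratum replaces $\log m$ by $\log\log m$, a third by $\log\log\log m$, and so on. There, (1) is attainable exactly when $K\ge\log^*m-O(1)$. When $d\ge\log m$, no number of strata changes the rate.

**Known design.** Two further results concern unlimited unlabeled data, meaning that $f$ and the law of $X$ are known. They assume only (B2) and a finite, invertible $\Sigma$. For a matrix $Q$, put $Z=Q\Sigma^{-1}X$. Then $Q\theta^*=\mathbb E[Zf]+\mathbb E[Z\xi]$, and the first term is known.

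Let $\mathcal M(Z,\pi)$ be the minimax squared error for $\mathbb E[Z\xi]$ at confidence $1-\delta$ under a given plan. Let $\mathcal M_K(Z)$ be its infimum over plans. For scalar $z=z(X)$, and with $h$ and $p$ ranging over functions of $X$, define

$$\begin{aligned}\mathcal V(Z,\pi)&=\inf\big\{s:\ \exists h,\ \|h\|^2\le s\pi,\ \ \mathbb E(Z-h)(Z-h)^\top\preceq sI\big\},\\ \mathcal W_t(z,\pi)&=\sup_{0\le p\le1}\frac{t\,\mathbb E[z^2p]}{t+\mathbb E[\pi p]}.\end{aligned}\tag{3}$$

**Theorem 2.** For every known design, every $Q$, and every plan with all $n_k\ge65t$,

$$\mathcal M(Z,\pi)\asymp\sigma^2\Big[\mathcal V(Z,\pi)+\sup_v\mathcal W_t(v^\top Z,\pi)\Big],$$

with absolute constants.

For a single coefficient, $Z=z$ is scalar, and the dependence on $K$ appears in every dimension.

**Theorem 3.** Let the design be known.

(a) If $z\sim N(0,1)$ and $m\ge C$, then $\mathcal M_K(z)\asymp\sigma^2tL_K(m)/n$, with absolute constants. If $t\to\infty$ and $L_K(m)\to\infty$, then

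$$\mathcal M_K(z)=(4+o(1))\,\frac{\sigma^2t\,L_K(m)}n.$$

(b) If $b_0u^{-a}\le\mathbb P(z^2>u)\le b_1u^{-a}$ for all $u\ge1$, where $a>1$ and $b_0>0$, and if $m\ge C$, then

$$\mathcal M_K(z)\asymp\sigma^2(t/n)^{1-a^{-K}}.$$

Here the constants depend only on $a,b_0,b_1$. In particular, the rate $\sigma^2t/n$ is attainable exactly when $K\ge\log_a\log m-O(1)$.

**Earlier work.** PPI, its tuning and its stratified form were introduced in [2, 3, 4]. The efficiency results in [3, 4] are asymptotic at a fixed law. Sabato and Munos [5] use stratification in active regression to approach a distribution-dependent oracle risk. Chen and Price [6] obtain the optimal order $d/n$ at constant confidence when the sampling density is unrestricted. The rate $(d+t)/n$ is known in robust regression under additional control of the noise, such as conditional moments, fourth moments, or moments of $X\varepsilon$; see [7] and the account in [8]. To our knowledge, the minimax dependence on $K$ has not been determined before.

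Several tools below are borrowed. These are the median-of-means argument [7, 9], Catoni's influence function [10], truncation of importance weights [11], and the use of duality to pass from a best linear estimator to a Gaussian prior [12]. We make no claim of computational efficiency.

## 2 Finite-Sample Error Bounds for a Fixed Plan

We prove Theorem 2. Steps 1 and 2 need no condition on the $n_k$. Clearing the denominator in (3) and maximizing over $p$ gives

$$\mathcal W_t(z,\pi)\le s\iff\mathbb E(z^2-s\pi/t)_+\le s.\tag{4}$$

**Step 1: A two-point bound.** Let $q=\Phi^{-1}(1-\delta)$ and $z=v^\top Z$. Fix $p$ with $\mathbb E[z^2p]>0$, fix $\Lambda>\mathbb E[\pi p]$, and put $b=q/\sqrt\Lambda$. Consider

$$\xi_\pm=\frac{\sigma\,z\,I\,(\zeta\pm b)}{\sqrt{(1+b^2)\,\mathbb E[z^2p]}},$$

where $I\mid X\sim\mathrm{Bernoulli}(p(X))$ and $\zeta\sim N(0,1)$ is independent. Both laws have $\mathbb E\xi_\pm^2=\sigma^2$. The values $\mathbb E[z\xi_\pm]$ have opposite signs and common square

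$$\frac{\sigma^2q^2\,\mathbb E[z^2p]}{q^2+\Lambda}.$$

Reveal the $I_i$ to the statistician and put $H=\sum I_i$. Given the $(X_i,I_i)$, every test of the sign has average error at least $\Phi(-b\sqrt H)$. This function is convex in $H$, and $\mathbb EH=\mathbb E[\pi p]<\Lambda$. The average error therefore exceeds $\Phi(-q)=\delta$. Optimizing over $\Lambda$ and $p$ gives

$$\mathcal M(Z,\pi)\ge\sigma^2\mathcal W_{q^2}(v^\top Z,\pi)\ge\tfrac12\sigma^2\mathcal W_t(v^\top Z,\pi).\tag{5}$$

For the last inequality, the standard bound $\mathbb P(\zeta^2>u)\ge\frac12e^{-u}$ gives $q^2\ge t-\log4\ge t/2$.

**Step 2: A Gaussian prior.** Take a vector function $\phi(X)$ and a scalar function $\rho(X)\ge0$ such that $\mathbb E\|\phi\|^2+\mathbb E\rho\le1$ and $\phi=0$ wherever $\rho=0$. We claim that, for every nonzero symmetric $U$,

$$\mathcal M(Z,\pi)\gtrsim\sigma^2\,\frac{(\mathbb E[\phi^\top UZ])^2}{\|U\|_F^2+\mathbb E[\pi\|U\phi\|^2/\rho]},\tag{6}$$

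with $0/0=0$.

Draw $\gamma\sim N(0,I)$ and set $\xi=\frac\sigma4(\gamma^\top\phi+\sqrt\rho\,\zeta)$. By Markov's inequality, (B2) fails with prior probability at most $1/16$. The target is $\frac\sigma4T\gamma$, where $T=\mathbb E[Z\phi^\top]$. Its posterior is Gaussian with covariance

$$\Gamma=\frac{\sigma^2}{16}TJ^{-1}T^\top,\qquad J=I+\sum_i\frac{\phi(X_i)\phi(X_i)^\top}{\rho(X_i)}.$$

Cauchy–Schwarz gives $\operatorname{tr}(TJ^{-1}T^\top)\ge(\operatorname{tr}TU)^2/\operatorname{tr}(UJU)$. The mean of $\operatorname{tr}(UJU)$ is the denominator in (6), and eight times that mean is exceeded with probability at most $1/8$.

For $g\sim N(0,\Gamma)$ and $\lambda>0$, we have $\mathbb Ee^{-\lambda\|g\|^2}\le(2\lambda\operatorname{tr}\Gamma)^{-1/2}$. Taking $\lambda=25/\operatorname{tr}\Gamma$ and using Anderson's inequality shows that every ball of squared radius $\operatorname{tr}\Gamma/50$ has posterior mass at most $\sqrt{e/50}<1/4$. So with probability at least $1/2$, (B2) holds and the squared error is at least a constant times the right side of (6). This proves the claim.

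If $\mathbb EZZ^\top=I_d$, choose $\phi=Z/\sqrt{2d}$, $\rho=\|\phi\|^2$ and $U=I$. Then

$$\mathcal M(Z,\pi)\gtrsim\frac{\sigma^2d}{d+n}.\tag{7}$$

**Step 3: Choosing the prior by duality.** Now assume $\pi>0$, and let $0<s<\mathcal V(Z,\pi)$. The set

$$\big\{W:\ W\succeq\mathbb E(Z-h)(Z-h)^\top\text{ for some }h\text{ with }\|h\|^2\le s\pi\big\}$$

is convex, is upward closed, and excludes $sI$. Separation gives $M\succeq0$ with $\operatorname{tr}M=1$ and $\mathbb E(Z-h)^\top M(Z-h)\ge s$ for all such $h$. After adding a multiple of $I$, we may take $M\succ0$ and $\operatorname{tr}M=2$.

Let $h$ minimize $(Z-h)^\top M(Z-h)$ pointwise subject to $\|h\|^2\le s\pi$, and put $e=Z-h$. There is a multiplier $\nu(X)\ge0$ with $Me=\nu h$ and $\nu\|h\|^2=s\nu\pi$. Hence

$$D:=\mathbb E[Z^\top Me]=\mathbb E[e^\top Me]+s\,\mathbb E[\nu\pi]\ge s\big(1+\mathbb E[\nu\pi]\big).$$

Choose $U=M^{1/2}$, $\phi=Ue/\sqrt D$ and $\rho=s\nu\pi/D$. Then $\mathbb E\|\phi\|^2+\mathbb E\rho=1$ and $\|U\phi\|^2=\nu\rho$. The fraction in (6) equals $D/(2+\mathbb E[\nu\pi])\ge s/2$. Together with (5), this proves the lower bound.

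**Step 4: Blocks and medians.** Let $B$ be the least odd integer with $B\ge64t$, so $B\le65t$. Suppose that $B$ divides every $n_k$. Split each stratum's sample evenly into $B$ blocks, and let $\hat{\mathbb E}_b$ be the $w_k$-weighted sum of the stratum averages in block $b$. For scalar or vector $g=g_1+g_2$, a variance bound for $g_1$ and the triangle inequality for $g_2$ give

$$\mathbb E\|\hat{\mathbb E}_bg-\mathbb Eg\|\le\big(B\,\mathbb E[\|g_1\|^2/\pi]\big)^{1/2}+2\,\mathbb E\|g_2\|.\tag{8}$$

For the average over all blocks, the same bound holds without the factor $B$.

Next let $F_1,\dots,F_B$ be i.i.d. centered random functions on the sphere, and put

$$\alpha=\sup_v\mathbb E|F_1(v)|,\qquad\beta=\mathbb E\sup_v\Big|\frac1B\sum_bF_b(v)\Big|.$$

If $R>0$ and $R\ge32(\alpha+\beta)$, then with probability at least $1-\delta/2$,

$$\#\{b:F_b(v)\ge R\}<B/4\quad\text{for all }v.\tag{9}$$

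To see this, let $\chi(u)=\min\{u_+/R,1\}$. Symmetrization, contraction and desymmetrization give

$$\mathbb E\sup_v\frac1B\sum_b\chi(F_b(v))\le\frac{\alpha+4\beta}R\le\frac18.$$

By the bounded differences inequality, the supremum reaches $1/4$ with probability at most $e^{-B/32}\le\delta/2$.

**Step 5: Final bound.** Round each $n_k$ down to a multiple of $B$. This reduces the intensity by at most a factor of two. Let $s$ exceed the bracket in Theorem 2, and take $h$ from the definition of $\mathcal V$. Let $h_v$ be $v^\top Z$ clipped to $[-\sqrt{s\pi/t},\sqrt{s\pi/t}]$. By (4), $\mathbb E(v^\top Z-h_v)^2\le s$, so $\mathbb E(v^\top h-h_v)^2\le4s$.

Set $F_b(v)=v^\top(\hat{\mathbb E}_b-\mathbb E)[h\xi]$. Applying (8) with $g_1=h_v\xi$ gives $\alpha\lesssim\sigma\sqrt s$. Its averaged form with $g_1=h\xi$ gives $\beta\lesssim\sigma\sqrt s$. Define

$$\hat\mu\in\arg\min_\mu\ \sup_v\big|\operatorname{med}_b\,v^\top\hat{\mathbb E}_b[h\xi]-v^\top\mu\big|.$$

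On the event (9), applied at $\pm v$, the objective at $\mathbb E[h\xi]$ is $O(\sigma\sqrt s)$. Hence $\|\hat\mu-\mathbb E[h\xi]\|\lesssim\sigma\sqrt s$. Finally, $\|\mathbb E[(Z-h)\xi]\|\le\sigma\sqrt s$ by Cauchy–Schwarz. This proves Theorem 2. ∎

## 3 Finite-Sample Bound for the Best K Strata

### 3.1 Lower bound

**Step 1: A recursion for K-valued intensities.** Let $z$ be scalar, with $G(u)=\mathbb P(z^2>u)>0$ for all $u$. Fix any plan and any $c\ge m\mathcal W_t(z,\pi)$. By (4), the function $\omega=c\pi/n$ satisfies

$$\mathbb E\omega\le c,\qquad\mathbb E(z^2-\omega)_+\le c/m.\tag{10}$$

In particular, $c\ge\frac12\mathbb Ez^2$ when $m\ge1$. For $\eta\in(0,1]$, define

$$u_1=c,\qquad u_{k+1}=\frac{2c}{G((1+\eta)u_k)}.$$

We claim that

$$u_{k+1}\ge\eta\,m\,u_k\quad\text{for some }k\le K.\tag{11}$$

List the distinct values of $\omega$ as $\omega_1<\omega_2<\cdots$, and pad the list with $+\infty$. Then $\omega_1\le u_1$ and $\omega_{K+1}=\infty$. Suppose $\omega_k\le u_k$. On the event $z^2>(1+\eta)u_k$, either $\omega\ge\omega_{k+1}$ or $z^2-\omega>\eta u_k$. Markov's inequality and (10) give

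$$\frac{2c}{u_{k+1}}\le\frac c{\omega_{k+1}}+\frac c{\eta mu_k}.$$

If (11) fails, this forces $\omega_{k+1}\le u_{k+1}$. Induction then gives $\omega_{K+1}<\infty$, a contradiction.

**Step 2: Gaussian tails.** Let $z\sim N(0,1)$, so that $\log G(u)\sim-u/2$. Choose $c_\eta\ge2/\eta$ such that

$$\frac{3u}{G((1+\eta)u)}\le e^{(1/2+\eta)u}\quad\text{for }u\ge c_\eta.$$

Take $c=\max\{m\mathcal W_t(z,\pi),c_\eta\}$ and $x_k=(\frac12+\eta)u_k$. Since $u_k\ge c$, we have $x_{k+1}\le e^{x_k}$. By (11), $x_{k+1}\ge m$ for some $k\le K$. Taking logarithms repeatedly gives

$$L_K(m)\le\big(\tfrac12+\eta\big)\max\{m\mathcal W_t(z,\pi),\,c_\eta\}.\tag{12}$$

The constant $c_\eta$ does not depend on $K$.

**Step 3: Averaging over directions.** Let $X\sim N(0,I_d)$ and $c=m\sup_v\mathcal W_t(v^\top X,\pi)$. Then $c\ge1/2$, and (10) holds for every $z=v^\top X$. The median of $\chi^2_d$ is at least $d/3$, so the set

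$$E_0=\{\omega\le4c,\ \|X\|^2\ge d/3\}$$

has probability at least $1/4$.

Suppose $45c\le d$, and draw $v=g/\|g\|$ with $g\sim N(0,I_d)$. The event $\{g_1^2>45c,\ \sum_{j>1}g_j^2\le2d\}$ has probability at least $\frac14e^{-45c}$, and it implies $v_1^2\ge15c/d$. By rotation invariance, each $x\in E_0$ has $(v^\top x)^2\ge5c$ with at least this probability. Averaging (10) over $v$ gives $c/m\ge ce^{-45c}/16$. In all cases, therefore,

$$45c\ge\min\{d,\log(m/16)\}.\tag{13}$$

Combining (5), (7), (12) with $\eta=1$, and (13), we find that every plan with $n\ge C(d+t)$ satisfies

$$\mathcal M(X,\pi)\gtrsim\frac{\sigma^2}n\big[d+t\min\{d,\log m\}+tL_K(m)\big].\tag{14}$$

All the laws used to prove (14) have $\mathbb E\xi^4<\infty$.

**Step 4: The two samples.**

*Labeled term.* Take $f=0$ and $Y=\xi$. The unlabeled sample carries no information, and $\mathbb Er^2=\|\theta^*\|^2\le\sigma^2\le\tau^2$. Thus (14) gives the $\sigma^2/n$ part of (2).

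*Unlabeled term.* Take $Y=f(X)$ with $\mathbb Ef^2\le\tau^2$, so that (B2) and (B3) hold. The two samples together form one stratified sample of $(X,f(X))$, of size at most $2N$. Suppose an estimator achieves squared error $R$ at confidence $1-\delta$ for all such $f$. We show that it also works for random responses.

Let $\xi=\Xi(X,V)$, where $V$ is uniform and independent of $X$, with $\mathbb E\xi^2\le\tau^2/2$ and $\mathbb E\xi^4<\infty$. Partition $\mathbb R^d$ into $J$ cells of equal probability. On cell $j$ put $f(x)=\Xi(x,V_j)$, with independent uniform $V_j$.

The integrals $\mathbb E_X[f^2]$ and $\mathbb E_X[Xf]$ have means $\mathbb E\xi^2$ and $\mathbb E[X\xi]$, and variances $O(1/J)$. With probability tending to one, the sampled points lie in distinct cells. Given such points, the values of $f$ are distributed as independent responses $\xi$. Letting $J\to\infty$, we see that the estimator achieves squared error $4R$ for $\mathbb E[X\xi]$ at confidence $1-\delta$.

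Now apply (14) with budget $2N$ and second moment $\tau^2/2$. Its bracket is nondecreasing in the budget, so we obtain the $\tau^2/N$ part of (2).

### 3.2 Upper bound

**Step 1: Strata and allocation.** We may assume $K\le\log^*m$, since further strata do not change (2). Then $2KB\le n$. We may also cap $N$ at $\lfloor nm^2\rfloor$. Since $\tau\le m\sigma$, this increases $\tau^2/N$ by at most $2\sigma^2/n$. After capping, $m^{-3}\le t/N\le t/n$.

Put $A=20K_X^2$ and $\ell=\log m$. A $1/2$-net of the sphere gives $\mathbb P(\|X\|^2>Ay)\le e^{-2y}$ for $y\ge d$. The same bound holds for $(v^\top X)^2$ when $y\ge1$. Integrating these tails gives

$$\begin{aligned}\mathbb E\big[\|X\|^2\,\mathbf 1\{\|X\|^2>A(d+3\ell)\}\big]&\le Am^{-3},\\ \mathbb E\big[(v^\top X)^2\,\mathbf 1\{(v^\top X)^2>3A\ell\}\big]&\le Am^{-3}.\end{aligned}\tag{15}$$

Let $y_1=L_K(m)$ and $y_{k+1}=e^{y_k}$. Then $y_k\ge2^{k-1}$ and $y_K\ge\ell$. Use the shells

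$$S_k=\{A(d+y_{k-1})<\|x\|^2\le A(d+y_k)\},$$

with no lower limit for $k=1$ and no upper limit for $k=K$. Set

$$n_k=B\lceil2^{-k-1}n/B\rceil,\qquad N_k=B\lceil2^{-k-1}N/B\rceil.$$

These sizes respect both budgets. For $k\ge2$ we have $w_k\le y_k^{-2}$. Hence, for every $k$,

$$w_k\le4^{1-k},\qquad n/\pi\le4y_1/y_k\ \text{ on }S_k.\tag{16}$$

On $S_k$, the truncated quantities on the left of (17) below are at most $A(d+3y_k)$ and $3A(\min\{d,\ell\}+y_k)$, respectively. For $k<K$ this follows from the shell boundary and the truncation. For $k=K$ it follows from $y_K\ge\ell$. Therefore

$$\begin{aligned}\|x\|^2\,\mathbf 1\{\|x\|^2\le A(d+3\ell)\}&\le12A\,(d+y_1)\,\pi(x)/n,\\ (v^\top x)^2\,\mathbf 1\{(v^\top x)^2\le3A\ell\}&\le12A\,(\min\{d,\ell\}+y_1)\,\pi(x)/n.\end{aligned}\tag{17}$$

Bounds (16) and (17) also hold for the unlabeled intensity, with $N$ in place of $n$.

**Step 2: The estimator.** Let $\tilde{\mathbb E}_b$ be the unlabeled block average, and put $\tilde\Sigma_b=\tilde{\mathbb E}_b[XX^\top]$. The negative gradient of the PPI loss on block $b$ is

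$$g_b(\theta)=\hat{\mathbb E}_b[X(Y-f)]+\tilde{\mathbb E}_b[X(f-X^\top\theta)].$$

Let $\hat\theta$ minimize the continuous function

$$\Psi(\theta)=\sup_v\operatorname{med}_b\,v^\top g_b(\theta),$$

and set $\hat\theta=0$ if there is no minimizer. Neither the plan nor the estimator uses $\sigma$, $\tau$ or $\Sigma$.

**Step 3: Fluctuation bounds.** Since $\mathbb E[X\xi]+\mathbb E[Xr]=\mathbb E[X\varepsilon]=0$,

$$F_b(v):=v^\top g_b(\theta^*)=v^\top(\hat{\mathbb E}_b-\mathbb E)[X\xi]+v^\top(\tilde{\mathbb E}_b-\mathbb E)[Xr].$$

Apply (8) to each term. Use the second truncation in (17) for $\alpha$ and the first for $\beta$. By (15) and Cauchy–Schwarz, the discarded parts contribute $O((\sigma+\tau)m^{-3/2})$. Thus

$$\alpha^2\lesssim\Big(\frac{\sigma^2}n+\frac{\tau^2}N\Big)\,t\,(\min\{d,\ell\}+y_1),\qquad\beta^2\lesssim\Big(\frac{\sigma^2}n+\frac{\tau^2}N\Big)(d+y_1+t).$$

So (9) holds with $R^2$ of the order of the right side of (2).

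**Step 4: Curvature.** Now consider the process $v^\top(\Sigma-\tilde\Sigma_b)v$. The unlabeled intensity is at least $N/4$, so (8) gives $\alpha\lesssim\sqrt{t/N}$.

Conditionally on $S_k$, the squared $\psi_2$-norm of $X$ is at most $K_X^2\log_2(2/w_k)$. For $j$ i.i.d. vectors with squared $\psi_2$-norm $L$, the empirical second-moment matrix has expected operator-norm error $O(L(\sqrt{d/j}+d/j))$. This is the usual net and Bernstein bound [13, Section 4.6], whose proof needs neither centering nor isotropy. By (16),

$$\beta\lesssim\sum_kw_k\log(2/w_k)\Big(\sqrt{\frac d{N_k}}+\frac d{N_k}\Big)\lesssim\sqrt{\frac dN}\sum_kk\,2^{-k}\lesssim\sqrt{\frac dN}.$$

Since $N\ge C(d+t)$, (9) holds for this process with threshold $\kappa_0/2$.

**Step 5: Final bound.** The events of Steps 3 and 4 hold together with probability at least $1-\delta$. On them, $\Psi(\theta^*)\le R$. For $\Delta\ne0$, take $v=-\Delta/\|\Delta\|$. More than half of the blocks satisfy

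$$v^\top g_b(\theta^*+\Delta)=v^\top g_b(\theta^*)+\|\Delta\|\,v^\top\tilde\Sigma_bv\ge-R+\kappa_0\|\Delta\|/2.$$

Thus $\Psi$ is coercive, and every minimizer has $\|\hat\theta-\theta^*\|\le4R/\kappa_0$. This proves Theorem 1. ∎

### 3.3 Why misspecification matters

**Under correct specification, the logarithms disappear.** Assume (B1), $\mathbb E[\varepsilon\mid X]=0$ and $n\ge C(d+t)$. Then one stratum suffices for

$$\|\hat\theta-\theta^*\|^2\lesssim\mathbb E[\varepsilon^2]\,(d+t)/n$$

with probability $1-\delta$, without using $f$.

To see this, replace $v^\top g_b(\theta)$ in $\Psi$ by $\hat{\mathbb E}_b[\operatorname{sign}(v^\top X)(Y-X^\top\theta)]$. At $\theta^*$ this process is centered and has $\alpha^2\lesssim\mathbb E[\varepsilon^2]\,t/n$. It is indexed by a VC class of dimension $O(d)$ with envelope $|\varepsilon|$, so $\beta^2\lesssim\mathbb E[\varepsilon^2]\,d/n$ [14, Theorems 2.6.7 and 2.14.1].

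The drift in Step 5 becomes $\|\Delta\|\,\hat{\mathbb E}_b|v^\top X|$. Hölder's inequality and (B1) give $\mathbb E|v^\top X|\gtrsim1$. By (8) and contraction, the process $(\mathbb E-\hat{\mathbb E}_b)|v^\top X|$ has $\alpha+\beta\lesssim\sqrt{(d+t)/n}$. Step 5 then applies as before.

**The estimator must still be changed.** Bound (1) fails for the least-squares PPI estimator even under the assumptions of [1]. The following is a version of a standard example for the sample mean [10].

Let $X=\pm1$ be a fair sign, with $f=0$ and $\theta^*=0$. Let $\varepsilon$ be independent of $X$, equal to $\pm p^{-1/2}$ with probability $p/2$ each and to zero otherwise, where $p=2\delta/n$. For every $\lambda$, the estimator is $n^{-1}\sum X_i\varepsilon_i$. With probability at least $2\delta(1-2\delta)>\delta$, exactly one $\varepsilon_i$ is nonzero. The squared error is then $1/(2n\delta)$, which is not $O(t/n)$ as $\delta\to0$. The gap is in display (10) of [1], which omits the dependence of Bernstein's inequality on $\|\varepsilon\|_{\psi_2}$.

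**A finite sub-Gaussian norm does not help.** In (5), we may restrict $p$ to bounded sets, by monotone convergence. For a Gaussian design, the resulting $\varepsilon$ is sub-Gaussian. So in the misspecified model, the lower bound $\sigma^2t[\min\{d,\log m\}+L_K(m)]/n$ persists for sub-Gaussian noise of unrestricted norm.

## 4 Sharp Rates and Asymptotics for a Single Coefficient

We prove Theorem 3. For scalar $z$, clipping and (4) give $\mathcal V\le\mathcal W_t$. By Theorem 2, it suffices for the order of the upper bounds to control $\mathcal W_t$. (The proof of that upper bound needs only $n_k\ge B$.)

**Gaussian rate.** Apply the plan of Section 3.2 to $z$, with $d=1$. Then (4), (15) and (17) give $\mathcal W_t\lesssim L_K(m)/m$. The lower bound follows from (5), (12) and $m\mathcal W_t\ge1/2$.

**Gaussian constant.** Let $t\to\infty$ and $L_K(m)\to\infty$. Then $q^2\sim2t$ and $L_K(n/q^2)\sim L_K(m)$. Use the first inequality of (5), and apply (12) with $q^2$ in place of $t$. Letting $\eta\downarrow0$ gives

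$$\mathcal M_K(z)\ge(4-o(1))\,\sigma^2tL_K(m)/n.$$

For the converse, fix $\eta>0$. With $y_k$ as in Section 3.2, put $u_k=2(1+\eta)y_k$, and cut the range of $z^2$ at $u_1,\dots,u_{K-1}$. Since $G(u)\le e^{-u/2}$, we have $w_k\le y_k^{-1-\eta}$ for $k\ge2$. Hence $\sum_kw_ku_k\le u_1+O_\eta(1)$.

Put $c=(1+\eta)u_1$ and $n_k=\lceil nw_ku_k/c\rceil$. These sizes eventually sum to at most $n$, because $u_1\to\infty$ and $K\le\log^*m=o(n)$. The function $h=z\mathbf 1\{z^2\le u_K\}$ satisfies

$$h^2\le c\pi/n,\qquad\mathbb E(z-h)^2\le(u_K+2)e^{-u_K/2}=o(1/m).$$

The independent variables $W_i=h(X_i)\xi_i/\pi(X_i)$ have $\sum\mathbb EW_i=\mathbb E[h\xi]$ and $\sum\mathbb EW_i^2\le V:=\sigma^2c/n$. Catoni's function $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$ satisfies $e^{\pm\psi(x)}\le1\pm x+x^2/2$. For $\hat\mu=\lambda^{-1}\sum\psi(\lambda W_i)$, this gives

$$\mathbb E\exp\{\pm\lambda(\hat\mu-\mathbb E[h\xi])\}\le e^{\lambda^2V/2}.$$

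Take $\lambda^2=2\log(2/\delta)/V$. With probability at least $1-\delta$,

$$|\hat\mu-\mathbb E[z\xi]|\le\sqrt{2V\log(2/\delta)}+o(\sigma/\sqrt m).$$

The square of the right side is $(4(1+\eta)^2+o(1))\,\sigma^2tL_K(m)/n$. Letting $\eta\downarrow0$ proves (a).

**Polynomial tails: lower bound.** Use (11) with $\eta=1$ and $c=\max\{1,m\mathcal W_t\}$. With $D=2^{a+1}c/b_0$, the recursion gives $u_{k+1}\le Du_k^a$. The numbers $\rho_k=Du_k^{a-1}$ therefore satisfy

$$u_{k+1}/u_k\le\rho_k,\qquad\rho_{k+1}\le\rho_k^a,\qquad\rho_1\le D^a.$$

So (11) forces $m\le D^{a^K}$. Since $m\mathcal W_t\ge\frac12\mathbb Ez^2\ge b_0/2$, we obtain $m\mathcal W_t\gtrsim m^{a^{-K}}$. Now apply (5).

**Polynomial tails: upper bound.** We may assume $K\le\lceil\log_a\log m\rceil$, because $m^{a^{-K}}\in[1,e]$ from that value onward. Then $2KB\le n$ for large $m$. Put

$$\kappa=2^{1/(a-1)},\qquad c=\kappa\,m^{a^{-K}},\qquad u_1=c,\qquad u_{k+1}=2^{-k}c\,u_k^a.$$

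Induction gives $u_{k+1}/u_k=\kappa(c/\kappa)^{a^k}$. Thus the $u_k$ increase, and $u_{K+1}/u_K=\kappa m$.

Cut the range of $z^2$ at $u_1,\dots,u_{K-1}$, and use the allocation of Section 3.2. The tail bound gives $w_ku_k\lesssim2^{-k}c$. Hence

$$z^2\mathbf 1\{z^2\le u_K\}\lesssim\frac{c\pi}n,\qquad\mathbb E\big[z^2\mathbf 1\{z^2>u_K\}\big]\lesssim u_K^{1-a}=\frac{2^{-K}c}{\kappa m}.$$

By (4), $\mathcal W_t\lesssim c/m$. This proves (b). ∎
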